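\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{rmk}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]
\numberwithin{equation}{section}

\DeclareMathOperator{\mst}{mst}
\DeclareMathOperator{\dist}{dist}
\newcommand{\cP}{\mathcal P}
\newcommand{\cE}{\mathcal E}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\KR}{\mathrm{KR}}
\newcommand{\Leb}{\mathrm{Leb}}

\title{Strong Lasry--Lions Monotonicity, Rectifiability, and Wasserstein Rates for Kullback--Leibler Mirror-Prox}
\author{Claude}
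\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how monotone a static mean field game can be when its cost is Lipschitz from $W_1$ to the uniform norm. A compact metric space carries such a cost that is strongly Lasry--Lions monotone in $W_1$ if and only if it lies on a curve of finite length. The best condition number equals the length of the shortest such curve, up to universal constants. In particular, the hypotheses behind the known $K^{-1/2}$ Wasserstein rate of Kullback--Leibler Mirror-Prox cannot hold on a subset of $\R^d$ with nonempty interior when $d\ge2$. On every compact subset of $\R^d$, the interaction $-|x-y|$ has the optimal modulus of monotonicity at all resolutions, up to constants depending on $d$. We then prove lower bounds for the algorithm itself. Suppose that a monotone Lipschitz game has an equilibrium $\mu^*$ that dominates a multiple of Lebesgue measure on a cube. The worst-case $W_1$ error after $K$ iterations, over initializations $\mu_0\ge\mu^*/4$, is at least of order $K^{-1/(d+1)}$ if the game is potential. It is at least of order $K^{-2/(d+2)}$, up to a logarithm, if the cost is Lipschitz in the state. The first rate is attained. For $d\ge2$, a nonpotential game attains the second along a subsequence, up to logarithms.
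\end{abstract}

\section{Introduction}

Mean field games (MFGs) \cite{LL,HMC} describe large populations in which each agent reacts to the distribution of the others. Lasry--Lions monotonicity is the main structural condition of the theory. Its strict form gives uniqueness, and its quantitative forms turn a small equilibrium residual into a small distance to the equilibrium. This paper asks which quantitative forms can hold.

In a static MFG on a compact state space $\Omega$, an agent at $x$ pays $J(\mu,x)$ when the population has law $\mu\in\cP(\Omega)$. A mean field equilibrium (MFE) is a measure $\mu^*$ such that
\[
\langle J(\mu^*,\cdot),\eta-\mu^*\rangle\ge0\qquad\forall\eta\in\cP(\Omega).
\]
Monotonicity concerns the pairing
\[
M_J(\mu,\nu):=\langle J(\mu,\cdot)-J(\nu,\cdot),\mu-\nu\rangle .
\]

Bayraktar, Ekren, Vy, and Zhang \cite{BEVZ} compute static MFEs with KL Mirror-Prox, the entropic version of Nemirovski's method \cite{Nem}. Their metric estimates rest on the two conditions
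\begin{equation}\label{eq:pair}
\|J(\mu,\cdot)-J(\nu,\cdot)\|_\infty\le L_mW_1(\mu,\nu),
\qquad
M_J(\mu,\nu)\ge\alpha W_1(\mu,\nu)^2,
\end{equation}
with $\alpha>0$. For costs that are also Lipschitz in the state, they reach $W_1$ accuracy $\varepsilon$ on $\Omega\subset\R^d$ in $O(\varepsilon^{-2}|\log\varepsilon|)$ iterations. The exponent does not depend on $d$. Their example satisfying \eqref{eq:pair} is the interaction $-|x-y|$ on an interval.

We show that such examples are necessarily one-dimensional. We then identify what replaces \eqref{eq:pair}, and the resulting rates, in higher dimension.

\paragraph{Contributions.}
The first result characterizes the state spaces on which \eqref{eq:pair} can hold. Let $\ell(\Omega)$ be the infimum of the lengths of curves passing through all of $\Omega$. For every compact metric space, Theorem~\ref{thm:rect} gives
\[
\inf\bigl\{L_m/\alpha:\ J\text{ satisfies \eqref{eq:pair}}\bigr\}\ \asymp\ \ell(\Omega)
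\]
with universal constants. The infimum includes nonlinear and nonpotential costs. Thus no cost satisfies \eqref{eq:pair} on $[0,1]^d$ when $d\ge2$. The harder direction is the construction of a cost. It uses an electrical network whose effective resistances are at most the distances, and in which every $1$-Lipschitz function has energy $O(\ell(\Omega))$.

The second result applies to every compact $\Omega\subset\R^d$. Between measures at distance at least $r$, the best monotonicity constant is the reciprocal of the length of $\Omega$ at resolution $r$. The interaction $-|x-y|$ achieves this for all $r$ at once, up to factors depending on $d$ in the constant and in the resolution (Theorem~\ref{thm:energy}). On a cube, the smallest power that can replace $W_1^2$ in \eqref{eq:pair} is $W_1^{d+1}$.

The third result shows that the dependence on $d$ belongs to the algorithm as well as to its analysis. Consider monotone $W_1$-Lipschitz games with an equilibrium $\mu^*$ that dominates a multiple of Lebesgue measure on a cube. Section~\ref{sec:rates} proves the following bounds on the $W_1$ error after $K$ iterations, in the worst case over $\mu_0\ge\mu^*/4$. The lower bounds cover the last, best, and averaged iterates.
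\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|c|c}
Class & Lower bound, every game & Averaged iterate, one game\\ \hline
Potential & $K^{-1/(d+1)}$ & $K^{-1/(d+1)}$\\
Lipschitz in the state & $(K\sqrt{\log K})^{-2/(d+2)}$ & $K^{-2/(d+2)}\log^2K$
\end{tabular}
\end{center}
The last entry is proved for $d\ge2$ and along a subsequence of $K$. Along that subsequence, one nonpotential game converges faster than any potential game in the class.

\subsection{Related Work}

\paragraph{Metric convergence in monotone MFGs.}
The closest work is \cite{BEVZ}, from which we take the algorithm, its one-step estimate, and the existence of equilibria. The theorems in Section~4 of that paper are not contradicted here. We determine the state spaces on which their hypotheses can be met. The sequel \cite{BEVZ2} obtains Wasserstein rates for dynamic games, which we do not treat. One of our lower bounds adapts the fixed-point and concentration argument used to purify equilibria of large games \cite{Kalai,AS}.

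\paragraph{Kernel norms and Wasserstein distances.}
For a positive definite pair interaction, $M_J$ is a squared maximum mean discrepancy. Vayer and Gribonval \cite{VG} show that, for a bounded kernel on a Euclidean ball, a bound $W_1\lesssim M_J^{\delta/2}$ requires $\delta\le2/d$. This already excludes \eqref{eq:pair} for such interactions when $d\ge3$. H\"older bounds for $W_1$ in terms of the energy distance on bounded sets appear in \cite{MD,HWAH}, and the reverse comparison is studied in \cite{CFFM}. We claim no novelty for such a H\"older bound on a ball. What is new is a matching pair of bounds on an arbitrary compact set, valid against all Lipschitz costs and including the rectifiable endpoint.

\paragraph{Matchings, spanners, and the traveling salesman theorem.}
Our obstruction uses random signs, in the spirit of Kwapie\'n's characterization of Hilbert space \cite{Kw}. It combines two known ideas. A minimum matching spans a copy of $\ell^1$ in the transport norm \cite{KMO}, and a random even subset has a long minimum matching \cite{MN}. Our network is an electrical counterpart of a light spanner. Spanners of constant stretch and lightness exist in doubling spaces \cite{Got}, but not in general metric spaces. Charging new edges to a decreasing length is a standard device in that subject \cite{LS}. We remove the doubling condition by using effective resistance and an optimal design argument \cite{KW}. The Euclidean result relies on the traveling salesman theorem of Jones and Okikiolu \cite{Jones,Oki}. It uses multiscale affine approximation, as in \cite{Dor}.

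\paragraph{Organization of the paper.}
Section~\ref{sec:setup} recalls the algorithm and defines length at a given resolution. Section~\ref{sec:rect} characterizes strong monotonicity, and Section~\ref{sec:energy} finds the optimal modulus in $\R^d$. Section~\ref{sec:rates} gives the convergence rates. The proofs are in the appendices.

\paragraph{Notation.}
The state space $\Omega$ is a compact subset of a Banach space with norm $|\cdot|$, and has diameter $D_\Omega>0$. Every compact metric space with at least two points is isometric to such a set. Whenever the algorithm is discussed, and throughout Sections~\ref{sec:energy} and~\ref{sec:rates}, the ambient space is Euclidean $\R^d$. We write $\langle f,\sigma\rangle=\int f\,d\sigma$ and $\|\sigma\|_1=|\sigma|(\Omega)$. For a signed measure of mass zero, set
\[
\|\sigma\|_{\KR}:=\sup\{\langle f,\sigma\rangle: f\text{ is $1$-Lipschitz}\},
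\]
so that $W_1(\mu,\nu)=\|\mu-\nu\|_{\KR}$. Relative entropy is denoted by $\KL$, and Lebesgue measure by $\Leb$. Positive constants $c,C$ may change from line to line.

\section{KL Mirror-Prox and the Length of a State Space}\label{sec:setup}

We always assume that $J(\mu,\cdot)$ is continuous. The following conditions are used only where stated.

\begin{assumption}[$W_1$-Lipschitz continuity]\label{ass:lip}
The first inequality in \eqref{eq:pair} holds for some $L_m>0$ and all $\mu,\nu\in\cP(\Omega)$.
\end{assumption}

\begin{assumption}[Lasry--Lions monotonicity]\label{ass:mono}
The pairing $M_J$ is nonnegative.
\end{assumption}

\begin{assumption}[Spatial Lipschitz continuity]\label{ass:x}
The functions $J(\mu,\cdot)$ have a common Lipschitz constant $L_x$.
\end{assumption}

We call $J$ \emph{potential} if there is $\Phi:\cP(\Omega)\to\R$ such that
\[
\Phi(\nu)-\Phi(\mu)=\int_0^1\langle J(\mu+t(\nu-\mu),\cdot),\nu-\mu\rangle\,dt\qquad\forall\mu,\nu\in\cP(\Omega).
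\]
A measure $\mu$ is an $\varepsilon$-MFE if $\langle J(\mu,\cdot),\mu\rangle-\min J(\mu,\cdot)\le\varepsilon$. It satisfies the $\varepsilon$-Minty variational inequality ($\varepsilon$-MVI) if $\langle J(\eta,\cdot),\mu-\eta\rangle\le\varepsilon$ for all $\eta\in\cP(\Omega)$. Under Assumption~\ref{ass:mono}, the first property implies the second.

\paragraph{The algorithm.}
Starting from $\mu_0\in\cP(\Omega)$, KL Mirror-Prox generates the probability measures
\[
\nu_k\propto e^{-\lambda J(\mu_k,\cdot)}\mu_k,\qquad
\mu_{k+1}\propto e^{-\lambda J(\nu_k,\cdot)}\mu_k,\qquad
\bar\nu_K:=\frac1K\sum_{k=0}^{K-1}\nu_k .
\]
Throughout, the stepsize is fixed with $0<\lambda\le1/(2L_mD_\Omega)$. We use two results of \cite{BEVZ}. First, an MFE exists under Assumptions~\ref{ass:lip} and~\ref{ass:mono} \cite[Theorem~3.1 and Proposition~3.3]{BEVZ}. Second, under Assumption~\ref{ass:lip}, every $\eta$ with $\KL(\eta\|\mu_0)<\infty$ satisfies
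\begin{equation}\label{eq:step}
\lambda\langle J(\nu_k,\cdot),\nu_k-\eta\rangle
\le\KL(\eta\|\mu_k)-\KL(\eta\|\mu_{k+1})-\tfrac12\KL(\nu_k\|\mu_k),
\end{equation}
with all terms finite \cite[Lemma~3.2]{BEVZ}. Summation gives
\begin{equation}\label{eq:sum}
\frac1K\sum_{k=0}^{K-1}\langle J(\nu_k,\cdot),\nu_k-\eta\rangle\le\frac{\KL(\eta\|\mu_0)}{\lambda K}.
\end{equation}

\paragraph{Length at a given resolution.}
For a finite set $S$, let $\mst(S)$ be the length of a minimum spanning tree on $S$. Call $S$ $r$-separated if distinct points of $S$ are at distance at least $r$. Let $N(r)$ be the largest size of an $r$-separated subset of $\Omega$, and define
\[
\Lambda(r):=\sup\{\mst(S):S\subset\Omega\text{ is finite and $r$-separated}\},\qquad 0\le r\le D_\Omega .
\]
This function is nonincreasing, and $\Lambda(0)=\sup_{r>0}\Lambda(r)$. The curves in the definition of $\ell(\Omega)$ run in the ambient space and may retrace themselves.

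\begin{lemma}\label{lem:length}
We have $\Lambda(0)\le\ell(\Omega)\le2\Lambda(0)$. For $0<r\le D_\Omega$,
\[
r\,(N(r)-1)\le\Lambda(r)\le\int_0^{D_\Omega}N(\max\{r,t\})\,dt .
\]
\end{lemma}

\section{Strong Lasry--Lions Monotonicity and Rectifiability}\label{sec:rect}

In this section $\Omega$ is an arbitrary compact metric space. We measure monotonicity at resolution $t\in(0,D_\Omega]$ by the modulus
\[
\alpha_J(t):=\inf\left\{\frac{M_J(\mu,\nu)}{W_1(\mu,\nu)^2}:W_1(\mu,\nu)\ge t\right\}.
\]
Strong monotonicity means that $\inf_t\alpha_J(t)>0$.

\subsection{An upper bound on the modulus}

Suppose that a population is perturbed in many places with independent signs. A Lipschitz cost responds only weakly to each sign, so it is almost uncorrelated with the total perturbation.

\begin{lemma}\label{lem:signs}
Suppose Assumption~\ref{ass:lip} holds. Let $\sigma_1,\dots,\sigma_n$ be signed measures of mass zero, and set $\sigma^s=\sum_is_i\sigma_i$ for $s\in\{\pm1\}^n$. Suppose that $\mu+\sigma^s\in\cP(\Omega)$ for every $s$. Then, for uniformly random $s$,
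\[
\E\langle J(\mu+\sigma^s,\cdot),\sigma^s\rangle\le L_m\sum_{i=1}^n\|\sigma_i\|_{\KR}\|\sigma_i\|_1 .
\]
\end{lemma}

If the perturbations follow the edges of a minimum matching, their transport costs add for every choice of signs. Comparing the two effects gives the next bound.

\begin{proposition}\label{prop:ceiling}
Every cost satisfying Assumption~\ref{ass:lip} obeys
\[
\alpha_J(r/4)\le\frac{8L_m}{\Lambda(r)},\qquad0<r\le D_\Omega .
\]
\end{proposition}

\subsection{Costs built from electrical networks}

For the converse we replace $|x-y|$, in the interaction $-|x-y|$, by a smaller metric. This metric is an effective resistance.

\begin{proposition}\label{prop:network}
There is a universal constant $C$ with the following property. Every finite metric space $X$ carries a metric $R(x,y)\le|x-y|$ such that
\[
\|\sigma\|_{\KR}^2\le-C\,\mst(X)\iint R(x,y)\,\sigma(dx)\sigma(dy)
\]
for every signed measure $\sigma$ on $X$ of mass zero.
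\end{proposition}

The minimum spanning tree alone is not a suitable network, since nearby points can be far apart along it. Adding connections between all net points at every scale is too expensive, since it can cost $\mst(X)$ per scale. We instead shorten the tree as the scale grows, and add connections only near a set of marked points. The decrease in length pays for the marks.

\begin{thm}\label{thm:rect}
Let $\kappa(\Omega)$ be the infimum of $L_m/\alpha$ over all costs satisfying \eqref{eq:pair}, with $\inf\emptyset=\infty$. There is a universal constant $C$ such that
\[
\frac{\ell(\Omega)}{16}\le\kappa(\Omega)\le C\,\ell(\Omega).
\]
In particular, \eqref{eq:pair} can hold if and only if $\Omega$ lies on a curve of finite length. In that case the upper bound is achieved, with $L_m=L_x=1$, by a potential cost
\[
J(\mu,x)=-\int_\Omega R(x,y)\,\mu(dy),
\]
where $R$ is a metric with $R(x,y)\le|x-y|$.
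\end{thm}

\begin{rmk}
By Lemma~\ref{lem:length}, condition \eqref{eq:pair} is possible when the upper Minkowski dimension of $\Omega$ is below one, and impossible when it is above one. Dimension one does not decide the question. The four-corner Cantor set has $\Lambda(r)\asymp\log(1/r)$ for small $r$, so it carries no such cost.
\end{rmk}

\begin{rmk}
One may impose \eqref{eq:pair} only on a mesh. On the grid of spacing $h$ in $[0,1]^d$, Theorem~\ref{thm:rect} forces $\alpha\le CL_mh^{d-1}$. For $d\ge2$ the constant therefore degenerates under refinement, for every family of costs with bounded $L_m$.
\end{rmk}

\section{The Optimal Modulus in Euclidean Space}\label{sec:energy}

Let $\Omega\subset\R^d$. The cost $J_0(\mu,x):=-\int|x-y|\,\mu(dy)$ is potential and has $L_m=L_x=1$. Its pairing is the squared energy distance. For a constant $c_d>0$, this has the representation \cite{SR}
\begin{equation}\label{eq:fourier}
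\cE(\mu,\nu):=M_{J_0}(\mu,\nu)=c_d\int_{\R^d}\frac{|\hat\mu(\xi)-\hat\nu(\xi)|^2}{|\xi|^{d+1}}\,d\xi .
\end{equation}
Unlike the electrical cost, $J_0$ is not adapted to $\Omega$. It nevertheless matches Proposition~\ref{prop:ceiling} on every set and at every resolution, with constants that now depend on $d$.

\begin{thm}\label{thm:energy}
There are constants $c,C>0$, depending only on $d$, such that for every compact $\Omega\subset\R^d$,
\begin{equation}\label{eq:energy}
W_1(\mu,\nu)\le Cr+C\sqrt{\Lambda(r)\,\cE(\mu,\nu)}\qquad\forall\mu,\nu\in\cP(\Omega),\quad0<r\le D_\Omega .
\end{equation}
Consequently, for $0<t\le D_\Omega$ and every cost $J$ satisfying Assumption~\ref{ass:lip},
\[
\alpha_{J_0}(t)\ge\frac{1}{C\Lambda(ct)}\ge\frac{\alpha_J(ct/4)}{8CL_m}.
\]
\end{thm}

For powers above two, the criterion depends only on packing numbers.

\begin{corollary}\label{cor:power}
Let $\Omega\subset\R^d$ be compact and $p>2$. There is a cost satisfying Assumption~\ref{ass:lip} and $M_J\ge\alpha W_1^p$ for some $\alpha>0$ if and only if $N(r)=O(r^{1-p})$ as $r\downarrow0$. In that case one may take $J=J_0$.
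\end{corollary}

Together with Theorem~\ref{thm:rect}, this shows that a power $p\ge2$ is possible on $[0,1]^d$ exactly when $p\ge d+1$.

\section{Metric Convergence in Arbitrary Dimension}\label{sec:rates}

\subsection{Upper bounds}

Theorem~\ref{thm:energy} suggests replacing strong monotonicity by the condition $M_J\ge\alpha\cE$. This condition can be met on every $\Omega\subset\R^d$. It holds whenever $J$ is the sum of $\alpha J_0$ and a monotone cost.

\begin{thm}\label{thm:upper}
Suppose Assumption~\ref{ass:lip} holds and $M_J\ge\alpha\cE$ for some $\alpha>0$. Then the MFE $\mu^*$ is unique, and
\[
W_1(\bar\nu_K,\mu^*)\le C\inf_{0<r\le D_\Omega}\Bigl\{r+\sqrt{\Lambda(r)\,\varepsilon/\alpha}\Bigr\},
\]
with $C$ depending only on $d$, in each of the following cases.
\begin{enumerate}
\item The initialization has $\KL(\mu^*\|\mu_0)<\infty$, and $\varepsilon=\KL(\mu^*\|\mu_0)/(\lambda K)$.
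\item Assumption~\ref{ass:x} holds, $\mu_0$ gives mass at least $m_h>0$ to each point of a finite $h$-net of $\Omega$, and $\varepsilon=\log(1/m_h)/(\lambda K)+L_xh$.
\end{enumerate}
If $\Lambda(r)=O(r^{1-s})$ for some $s\ge1$, the error is $O((\varepsilon/\alpha)^{1/(s+1)})$. One may always take $s=d$.
\end{thm}

\subsection{Lower bounds for every game with a diffuse equilibrium}

The failure of \eqref{eq:pair} leaves open whether some other hypothesis could restore a dimension-free exponent. We now rule this out for equilibria that are spread over a region.

\begin{definition}
A measure $\mu^*\in\cP(\Omega)$ is \emph{diffuse} if $\mu^*\ge a\,\Leb|_Q$ for some $a>0$ and some $d$-dimensional cube $Q\subset\Omega$.
\end{definition}

In this subsection, constants depend only on $d,D_\Omega,a,Q,\lambda$, and the Lipschitz constants. We first construct accurate approximate solutions that differ from $\mu^*$ by a fine oscillation. This step does not involve the algorithm.

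\begin{proposition}\label{prop:far}
Suppose Assumptions~\ref{ass:lip} and~\ref{ass:mono} hold, and let $\mu^*$ be a diffuse MFE. In each case below, and for every integer $m\ge2$, there are $\mu_0\in\cP(\Omega)$ and a $1$-Lipschitz function $f$ with
\begin{equation}\label{eq:far}
\mu_0\ge\tfrac14\mu^*,\qquad\|f\|_\infty\le C/m,\qquad\langle f,\mu_0-\mu^*\rangle\ge c/m,
\end{equation}
and with the stated property.
\begin{enumerate}
\item If $J$ is potential, $\mu_0$ satisfies the $\varepsilon$-MVI with $\varepsilon=Cm^{-(d+1)}$.
\item If Assumption~\ref{ass:x} holds, $\mu_0$ is an $\varepsilon$-MFE with $\varepsilon=Cm^{-(d+2)/2}\sqrt{\log m}$.
\end{enumerate}
\end{proposition}

The algorithm moves away from such a measure only slowly. Let $\mathcal H_K(\mu_0)$ be the convex hull of $\mu_0,\dots,\mu_K,\nu_0,\dots,\nu_{K-1}$. This set contains the last iterate, the best iterate, and all weighted averages.

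\begin{lemma}\label{lem:stay}
Suppose Assumption~\ref{ass:lip} holds and $\mu_0$ satisfies the $\varepsilon$-MVI. Then $\|\zeta-\mu_0\|_1\le4\sqrt{\lambda K\varepsilon}$ for every $\zeta\in\mathcal H_K(\mu_0)$.
\end{lemma}

\begin{thm}\label{thm:lower}
Suppose Assumptions~\ref{ass:lip} and~\ref{ass:mono} hold, and let $\mu^*$ be a diffuse MFE. For every $K\ge2$,
\[
\sup_{\mu_0\ge\mu^*/4}\ \min_{\zeta\in\mathcal H_K(\mu_0)}W_1(\zeta,\mu^*)\ge
\begin{cases}
c\,K^{-1/(d+1)}&\text{if $J$ is potential},\\[0.5ex]
c\,(K\sqrt{\log K})^{-2/(d+2)}&\text{if Assumption~\ref{ass:x} holds}.
\end{cases}
\]
\end{thm}

The slow initialization depends on $K$, but it always satisfies $\KL(\mu^*\|\mu_0)\le\log4$. Hence an $O(K^{-1/2})$ bound that depends on the initialization only through this entropy is false for every such potential game when $d\ge2$. When $d\ge3$, it is false for every such game satisfying Assumption~\ref{ass:x}.

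The first lower bound is attained. On $[0,1]^d$, the potential cost $J_0(\mu,\cdot)-J_0(\Leb,\cdot)$ has equilibrium $\Leb$. Theorem~\ref{thm:upper} gives the error $O(K^{-1/(d+1)})$ uniformly over $\mu_0\ge\Leb/4$.

\begin{rmk}
At a fixed horizon, the mesh iterates converge to the mesh-free iterates when the initializations converge weakly \cite[Proposition~3.1]{BEVZ}. For each $K$, the lower bounds therefore persist, with a smaller $c$, for suitable initializations on all sufficiently fine meshes.
\end{rmk}

\subsection{A faster nonpotential game}

The exponent in the second lower bound cannot be improved either. The example is an antisymmetric interaction, for which $M_J$ vanishes identically.

\begin{thm}\label{thm:skew}
Let $\Omega=[0,1]^d$ with $d\ge2$. There is a Lipschitz kernel $k(x,y)=-k(y,x)$ such that the cost
\[
J(\mu,x)=\int_\Omega k(x,y)\,(\mu-\Leb)(dy)
\]
has the unique MFE $\mu^*=\Leb$, and
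\[
\sup_{\mu_0\ge\mu^*/4}W_1(\bar\nu_K,\mu^*)\le CK^{-2/(d+2)}\log^2K
\]
for infinitely many $K$. The constant depends only on $d$ and $\lambda$.
\end{thm}

This cost satisfies Assumptions~\ref{ass:lip}--\ref{ass:x}. We do not know whether a single game attains the same exponent for all large $K$.

\appendix

\section{Proofs of Sections~\ref{sec:setup} and~\ref{sec:rect}}

For a finite set $S$, let $n_S(t)$ be the number of components of the graph that joins points of $S$ at distance at most $t$. By Kruskal's algorithm, a minimum spanning tree has $n_S(t)-1$ edges longer than $t$. Hence
\begin{equation}\label{eq:kruskal}
\mst(S)=\int_0^\infty(n_S(t)-1)\,dt .
\end{equation}

\subsection{Proof of Lemma~\ref{lem:length}}
\begin{proof}
A curve through $\Omega$ orders any finite subset into a spanning path no longer than the curve. Thus $\Lambda(0)\le\ell(\Omega)$.

Conversely, suppose $\Lambda(0)<\infty$, and take increasing finite sets with dense union in $\Omega$. Traversing each edge of their minimum spanning trees twice gives $2\Lambda(0)$-Lipschitz curves defined on $[0,1]$. These lie in the closed convex hull of $\Omega$, which is compact. By the Arzel\`a--Ascoli theorem, a subsequence converges uniformly. The limit passes through all of $\Omega$ and has length at most $2\Lambda(0)$.

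If $S$ is $r$-separated, then $\mst(S)\ge r(|S|-1)$. Choosing one point in each component shows that $n_S(t)\le N(\max\{r,t\})$. The remaining bound follows from \eqref{eq:kruskal}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:signs}}
\begin{proof}
Fix $i$ and condition on the other signs. Let $\mu^\pm$ be the values of $\mu+\sigma^s$ for $s_i=\pm1$. Then $W_1(\mu^+,\mu^-)=2\|\sigma_i\|_{\KR}$. The conditional expectation of $s_i\langle J(\mu+\sigma^s,\cdot),\sigma_i\rangle$ is
\[
\tfrac12\langle J(\mu^+,\cdot)-J(\mu^-,\cdot),\sigma_i\rangle\le L_m\|\sigma_i\|_{\KR}\|\sigma_i\|_1 .
\]
Take expectations and sum over $i$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:ceiling}}
\begin{proof}
Let $S\subset\Omega$ be $r$-separated with $|S|\ge2$. Choose $S'$ uniformly among the subsets of $S$ of even size.

If $n_S(t)\ge2$, each component at level $t$ meets $S'$ in an odd number of points with probability $1/2$. In any perfect matching of $S'$, an odd component contains an endpoint of an edge longer than $t$. The number of such edges is therefore at least half the number of odd components. Integrate in $t$ and use \eqref{eq:kruskal}. The expected length of a minimum perfect matching of $S'$ is at least $\mst(S)/4$.

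Fix $S'$ with a minimum matching $\{x_i,y_i\}_{i=1}^n$ of length $A\ge\mst(S)/4$. Let $\mu$ be uniform on $S'$, and let $\sigma_i=(\delta_{x_i}-\delta_{y_i})/(2n)$. The measures $\mu\pm\sigma^s$ are uniform on complementary halves of $S'$. By Birkhoff's theorem, some optimal coupling between them is given by a perfect matching of $S'$. Therefore, for every $s$,
\[
W:=W_1(\mu+\sigma^s,\mu-\sigma^s)=\frac An\ge\frac{\mst(S)}{2|S|}\ge\frac r4 .
\]
By symmetry and Lemma~\ref{lem:signs},
\[
\E M_J(\mu+\sigma^s,\mu-\sigma^s)=4\,\E\langle J(\mu+\sigma^s,\cdot),\sigma^s\rangle
\le\frac{2L_mA}{n^2}=\frac{2L_mW^2}{A}\le\frac{8L_mW^2}{\mst(S)} .
\]
Some $s$ satisfies this bound, so $\alpha_J(r/4)\le8L_m/\mst(S)$. Optimizing over $S$ completes the proof.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:network}}

We use the following standard facts about a finite connected network with conductances $c_e$ \cite[Chapters~2 and~4]{LP}. Effective resistance $R$ is a metric, and it does not increase when conductance is added. Let $\tau(c)$ be the sum, over spanning trees, of the products of their conductances. Then $\partial\log\tau/\partial c_{xy}=R(x,y)$.

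If $\mathsf L$ is the Laplacian, then $R(x,y)=(\delta_x-\delta_y)^\top\mathsf L^+(\delta_x-\delta_y)$. For $\sigma$ of mass zero, the Cauchy--Schwarz inequality thus gives
\begin{equation}\label{eq:CS}
\langle f,\sigma\rangle^2\le(f^\top\mathsf Lf)(\sigma^\top\mathsf L^+\sigma)
=\Bigl(\sum_{\{x,y\}}c_{xy}(f(x)-f(y))^2\Bigr)\Bigl(-\frac12\iint R\,d\sigma\,d\sigma\Bigr).
\end{equation}
The first factor is the energy of $f$.

\begin{lemma}\label{lem:design}
Let $r>0$. On the edges of any graph with $n$ vertices there are nonnegative conductances, of total at most $(n-1)/r$, such that $R(x,y)\le r$ for every edge $\{x,y\}$.
\end{lemma}

\begin{proof}
By scaling and treating components separately, we may assume that $r=1$ and that the graph is connected with $n\ge2$. Maximize $\tau(c)$ subject to $c\ge0$ and $\sum_ec_e=n-1$. At a maximizer $\tau>0$. The first-order conditions give a number $\theta$ such that $R(e)\le\theta$ for all $e$, with equality when $c_e>0$. Since $\tau$ is homogeneous of degree $n-1$, we have $\sum_ec_eR(e)=n-1$. Hence $\theta=1$.
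\end{proof}

\begin{proof}[{\bf Proof of Proposition~\ref{prop:network}}]
Assume $|X|\ge2$, and regard $X$ as a subset of a normed space. We build a finite metric graph $G\supset X$. Its edges are intervals, called cables, which meet only at vertices and may be subdivided. It comes with a map to the normed space that fixes $X$ and is $1$-Lipschitz for the path metric $d_G$. For $x,y\in G$, we write $|x-y|$ for the distance between their images.

We also maintain a subtree $T\subset G$ with a fixed root $o\in X$. Its total length is denoted by $|T|$. Initially, $G=T$ is a minimum spanning tree of $X$. Cables are never removed from $G$.

The construction runs in rounds at scales $r=r_0,48r_0,48^2r_0,\dots$, where $r_0$ is the smallest nonzero distance in $X$. It ends after the first round with $r\ge2\operatorname{diam}X$. At the start of each round we will have
\begin{equation}\label{eq:invariant}
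d_G(u,T)\le r/8\qquad\forall u\in X .
\end{equation}
This holds initially. Each round produces a new tree $T'$ and a fresh finite set of marks $P\subset T'$.

\emph{Step 1: pruning.}
Let $T^\circ$ consist of $o$ and the points of $T$ that have a descendant at tree distance at least $r/8$. This is a subtree, and every point of $T$ is within $r/8$ of it. Thus
\begin{equation}\label{eq:pruned}
d_G(u,T^\circ)\le r/4\qquad\forall u\in X .
\end{equation}
Beyond each non-root leaf of $T^\circ$, a path of length $r/8$ has been removed. These paths are disjoint, so there are at most $8(|T|-|T^\circ|)/r$ such leaves.

Mark the root, the leaves, and the branch points of $T^\circ$. There are no more branch points than non-root leaves. Hence, at this stage,
\[
r(|P|-1)\le16(|T|-|T^\circ|).
\]

\emph{Step 2: shortcuts.}
Set $T'=T^\circ$. Repeat the following operation as long as there are $x,y\in T'$ with
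\begin{equation}\label{eq:bad}
d_{T'}(x,P)>10r,\qquad|x-y|\le6r,\qquad d_{T'}(x,y)>10r .
\end{equation}
Let $x'$ be the point at distance $10r$ from $x$ on the tree path to $y$. Add to $G$ a cable of length $6r$ from $x$ to $y$, mapped affinely into the normed space. In $T'$, replace the open arc from $x$ to $x'$ by this cable. Mark $x$, $x'$, and $y$.

All branch points of $T'$ are marked, and the deleted arc contains no mark. Deleting it therefore leaves exactly two components, which the new cable joins. So $T'$ remains a tree containing $P$, and its branch points remain marked.

Each operation shortens $T'$ by $4r$ and adds at most three marks. The process terminates, and at its end
\begin{equation}\label{eq:marks}
r(|P|-1)\le16(|T|-|T'|).
\end{equation}
Every point deleted in Step~2 is within $d_G$-distance $5r$ of a mark. With \eqref{eq:pruned}, this gives $d_G(u,T')\le6r$ for $u\in X$. Since $6r=48r/8$, the tree $T'$ satisfies \eqref{eq:invariant} for the next round.

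\emph{Step 3: close pairs.}
Let $u,v\in X$ with $|u-v|\le r/2$. We claim that, at the end of the round, one of the following holds:
\begin{enumerate}
\item[(a)] $d_G(u,v)\le16r$;
\item[(b)] there are $p,q\in P$ with $d_G(u,p)\le11r$, $d_G(v,q)\le11r$, and $|p-q|\le21r$.
\end{enumerate}
Choose $u^\circ,v^\circ\in T^\circ$ within $d_G$-distance $r/4$ of $u$ and $v$. Then $|u^\circ-v^\circ|\le r$. If both points are within $d_G$-distance $10r$ of $P$, then (b) holds.

Otherwise, say $d_G(u^\circ,P)>10r$. Then $u^\circ$ was not deleted, and $d_{T'}(u^\circ,P)>10r$. Choose $y\in T'$ with $d_G(v^\circ,y)\le5r$, so that $|u^\circ-y|\le6r$. No pair satisfies \eqref{eq:bad}, so $d_{T'}(u^\circ,y)\le10r$. This gives (a).

\emph{Step 4: the network.}
Subdivide the final graph $G$ so that the marks of all rounds are vertices. Give each cable a resistance equal to its length. For each round, apply Lemma~\ref{lem:design} to the graph on $P$ that joins pairs with $|p-q|\le21r$, and add the resulting conductances.

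For distinct $u,v\in X$, consider the first round with $|u-v|\le r/2$. In that round $r\le96|u-v|$. Step~3 and the triangle inequality for $R$ give
\begin{equation}\label{eq:stretch}
R(u,v)\le23r\le2208\,|u-v| .
\end{equation}

Let $f$ be $1$-Lipschitz on $X$. Extend it to a $1$-Lipschitz function on the normed space, and pull it back to $G$. Its energy on the cables is at most $|G|$. Each shortcut adds $6r$ to $G$ and shortens the tree by $4r$, so $|G|\le\frac52\mst(X)$. By \eqref{eq:marks}, the energy on the conductances added for one round is at most
\[
(21r)^2\,\frac{|P|-1}{r}\le7056\,(|T|-|T'|).
\]
These bounds telescope over the rounds. The total energy is therefore at most $7059\,\mst(X)$.

Apply \eqref{eq:CS} and take the supremum over $f$. By \eqref{eq:stretch}, the restriction of $R/2208$ to $X$ has the required properties.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rect}}
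\begin{proof}
If $J$ satisfies \eqref{eq:pair}, Proposition~\ref{prop:ceiling} gives $\alpha\Lambda(0)\le8L_m$. The lower bound follows from Lemma~\ref{lem:length}.

Suppose $\ell(\Omega)<\infty$. Take increasing finite sets $X_n$ with dense union, and let $R_n$ be the metrics from Proposition~\ref{prop:network}. Along a diagonal subsequence, they converge pointwise to a pseudometric $R(x,y)\le|x-y|$ on $\bigcup_nX_n$. By the triangle inequality, $R$ is $1$-Lipschitz in each variable, so it extends to $\Omega$. For $\mu,\nu$ supported on some $X_n$, passing to the limit gives
\[
W_1(\mu,\nu)^2\le-C\,\ell(\Omega)\iint R\,d(\mu-\nu)\,d(\mu-\nu).
\]
Both sides are weakly continuous, so the inequality holds on all of $\cP(\Omega)$. Testing Dirac masses shows that $R$ is a metric. The cost $J(\mu,x)=-\int R(x,y)\mu(dy)$ has $L_m=L_x=1$ and $\alpha=1/(C\ell(\Omega))$. Its potential is $-\frac12\iint R\,d\mu\,d\mu$.
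\end{proof}

\section{Proofs of Section~\ref{sec:energy}}

In the proof of Theorem~\ref{thm:energy}, constants depend only on $d$. Set
\[
\beta=\frac{d+1}2,\qquad\|g\|_{\dot H^\beta}^2=\int|\xi|^{2\beta}|\hat g(\xi)|^2\,d\xi .
\]

We use the following half of the traveling salesman theorem \cite{Jones,Oki}. Let $E\subset\R^n$ be compact and connected. For a set $B$, let $w_E(B)$ be the least $w$ such that $E\cap B$ lies within distance $w$ of a line. Then
\begin{equation}\label{eq:TST}
\sum_{Q\text{ dyadic}}\frac{w_E(3Q)^2}{\operatorname{side}(Q)}\le C_n\,\mathcal H^1(E),
\end{equation}
where $\mathcal H^1$ is one-dimensional Hausdorff measure.

\begin{lemma}\label{lem:extension}
Let $\Gamma\subset\R^d$ be a connected finite union of segments of total length $\ell>0$. Let $f:\R^d\to\R$ be $1$-Lipschitz and vanish at a point of $\Gamma$. For every $r>0$ there is $g\in C_c^\infty(\R^d)$ such that
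\[
\|g\|_{\dot H^\beta}^2\le C\ell,\qquad|f(x)-g(x)|\le Cr\quad\text{whenever }\dist(x,\Gamma)\le r .
\]
\end{lemma}

\begin{proof}
The rescaling $g\mapsto t\,g(\cdot/t)$ multiplies $\|g\|_{\dot H^\beta}^2$ by $t$. We may therefore assume $\operatorname{diam}\Gamma=2$, so that $\ell\ge2$. If $r>1$, take $g=0$. Otherwise choose $n\ge0$ with $r\le2^{-n}<2r$.

\emph{Step 1: construction.}
Fix a nonnegative $\varphi\in C_c^\infty((-1,1)^d)$ whose integer translates sum to one, and set $\varphi_{j,z}(x)=\varphi(2^jx-z)$. Let $U_j=\{x:\dist(x,\Gamma)\le2^{-j}\}$. Let $I_j$ be the set of $z\in\mathbb Z^d$ for which the support of $\varphi_{j,z}$ meets $U_j$.

For $j\ge0$ and $z\in I_j$, choose $a=a_{j,z}\in\Gamma$ within $C2^{-j}$ of $2^{-j}z$. By connectedness, there is $b=b_{j,z}\in\Gamma$ with $|b-a|=2^{-j}$. Define
\[
A_{j,z}(x)=f(a)+(f(b)-f(a))\frac{(x-a)\cdot(b-a)}{|b-a|^2}.
\]
This affine function is $1$-Lipschitz, and it is within $C2^{-j}$ of $f$ on the support of $\varphi_{j,z}$. Set
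\[
g=\sum_{z\in I_0}\varphi_{0,z}A_{0,z}+\sum_{j=0}^{n-1}h_j,\qquad
h_j=\sum_{z\in I_j}\sum_{z'\in I_{j+1}}\varphi_{j,z}\,\varphi_{j+1,z'}\,(A_{j+1,z'}-A_{j,z}).
\]
On $U_n$ we have $\sum_{z\in I_j}\varphi_{j,z}=1$ for every $j\le n$. The sum defining $g$ thus telescopes there to $\sum_{z\in I_n}\varphi_{n,z}A_{n,z}$. Hence $|f-g|\le Cr$ on $U_n$. The first sum in $g$ has squared norm at most $C\le C\ell$, so it remains to estimate $\sum_jh_j$.

\emph{Step 2: comparison of neighboring affine functions.}
Write $\tilde x=(x,f(x))$, and let $E=\{\tilde x:x\in\Gamma\}\subset\R^{d+1}$. This set is compact and connected, and $\mathcal H^1(E)\le\sqrt2\,\ell$.

Call $z'\in I_{j+1}$ a neighbor of $z\in I_j$ if the supports of $\varphi_{j,z}$ and $\varphi_{j+1,z'}$ meet. Let $B_{j,z}$ be the ball of radius $C_12^{-j}$ about $\tilde a_{j,z}$. We take $C_1$ large enough that it contains the lifts of the points $a,b$ chosen for $z$ and for all its neighbors. Put $w_{j,z}=w_E(B_{j,z})$.

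Each $B_{j,z}$ lies in $3Q$ for a dyadic cube $Q$ of side comparable to $2^{-j}$ that contains its center. Each cube is used a bounded number of times. By \eqref{eq:TST},
\begin{equation}\label{eq:ej}
\sum_je_j^2\le C\ell,\qquad\text{where } e_j^2:=2^j\sum_{z\in I_j}w_{j,z}^2 .
\end{equation}
We claim that, for neighbors, on the support of $\varphi_{j,z}$,
\begin{equation}\label{eq:affine}
|A_{j+1,z'}-A_{j,z}|+2^{-j}|\nabla A_{j+1,z'}-\nabla A_{j,z}|\le Cw_{j,z}.
\end{equation}
Rescale so that $2^{-j}=1$. Write $w$ for the width, and $A,a,b$ and $A',a',b'$ for the two sets of data. The left side of \eqref{eq:affine} is at most $C$, so we may assume that $w$ is small.

The four lifted points lie within $w$ of a line and within $C$ of each other, and $|\tilde b-\tilde a|\ge1$. Therefore $\tilde a'$ and $\tilde b'$ lie within $Cw$ of the line through $\tilde a$ and $\tilde b$. That line is contained in the graph of $A$, so
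\[
|A'(a')-A(a')|=|f(a')-A(a')|\le Cw .
\]
Moreover, $\tilde b'-\tilde a'$ is within $Cw$ of a nonzero multiple of $\tilde b-\tilde a$. The gradients of $A$ and $A'$ are the values of the map $(v,t)\mapsto tv/|v|^2$ at these two vectors. This map is unchanged when $(v,t)$ is multiplied by a nonzero scalar. Its derivative is bounded near $\tilde b'-\tilde a'$, where $|v|=1/2$ and $|t|\le1/2$. Hence $|\nabla A'-\nabla A|\le Cw$, and \eqref{eq:affine} follows.

\emph{Step 3: summation.}
By \eqref{eq:affine}, the derivatives of order $m\le d+1$ of a term of $h_j$ are bounded by $C2^{jm}w_{j,z}$. The supports of these terms have volume at most $C2^{-jd}$ and bounded overlap. Taking $m=0$ and $m=d+1=2\beta$ gives
\[
\|h_j\|_{L^2}\le C2^{-j\beta}e_j,\qquad\|h_j\|_{\dot H^{2\beta}}\le C2^{j\beta}e_j .
\]
For every $i\in\mathbb Z$, it follows that
\[
\bigl\||\xi|^\beta\hat h_j\bigr\|_{L^2(2^i\le|\xi|<2^{i+1})}\le C2^{-\beta|i-j|}e_j .
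\]
Young's convolution inequality and \eqref{eq:ej} now give $\|\sum_jh_j\|_{\dot H^\beta}^2\le C\sum_je_j^2\le C\ell$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:energy}}
\begin{proof}
Let $S$ be a maximal $r$-separated subset of $\Omega$ containing a diametral pair. Let $\Gamma$ be its minimum spanning tree, drawn with straight segments. Then $\Gamma$ has length at most $\Lambda(r)$, and every point of $\Omega$ is within $r$ of $\Gamma$.

Let $f$ be $1$-Lipschitz on $\Omega$. Extend it to $\R^d$ and subtract a constant so that Lemma~\ref{lem:extension} applies. By Fourier inversion, the Cauchy--Schwarz inequality, and \eqref{eq:fourier},
\[
\langle f,\mu-\nu\rangle\le Cr+\langle g,\mu-\nu\rangle\le Cr+C\|g\|_{\dot H^\beta}\,\cE(\mu,\nu)^{1/2}.
\]
This proves \eqref{eq:energy}, where we may take $C\ge1$.

If $W_1(\mu,\nu)\ge t$, choose $r=t/(2C)$. Then $W_1(\mu,\nu)^2\le4C^2\Lambda(r)\,\cE(\mu,\nu)$. After renaming constants, this is the lower bound on $\alpha_{J_0}(t)$. The last inequality of the theorem is Proposition~\ref{prop:ceiling}.
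\end{proof}

\subsection{Proof of Corollary~\ref{cor:power}}
\begin{proof}
If $M_J\ge\alpha W_1^p$, Proposition~\ref{prop:ceiling} gives $\alpha(r/4)^{p-2}\le8L_m/\Lambda(r)$. Lemma~\ref{lem:length} then yields $N(r)=O(r^{1-p})$.

Conversely, since $p>2$, this packing bound and Lemma~\ref{lem:length} give $\Lambda(r)=O(r^{2-p})$. By Theorem~\ref{thm:energy}, $\alpha_{J_0}(t)\ge\alpha t^{p-2}$ for some $\alpha>0$. Take $t=W_1(\mu,\nu)$.
\end{proof}

\section{Proofs of Section~\ref{sec:rates}}

\subsection{Proof of Theorem~\ref{thm:upper}}
\begin{proof}
The cost is monotone, so an MFE exists. Two equilibria have $M_J\le0$, and hence coincide by \eqref{eq:fourier}. The equilibrium inequality gives
\[
\alpha\,\cE(\nu_k,\mu^*)\le M_J(\nu_k,\mu^*)\le\langle J(\nu_k,\cdot),\nu_k-\mu^*\rangle .
\]
In the first case, apply \eqref{eq:sum} with $\eta=\mu^*$. In the second, apply it with $\eta$ equal to the image of $\mu^*$ under a measurable nearest-point map onto the net. This measure satisfies $\KL(\eta\|\mu_0)\le\log(1/m_h)$ and $\langle J(\nu_k,\cdot),\eta-\mu^*\rangle\le L_xh$.

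In both cases, convexity of $\cE(\cdot,\mu^*)$ gives $\cE(\bar\nu_K,\mu^*)\le\varepsilon/\alpha$. Now use \eqref{eq:energy}. For the power bound with $\varepsilon>0$, take $r=(\varepsilon/\alpha)^{1/(s+1)}$; the bound is trivial if this exceeds $D_\Omega$. Finally, $\Lambda(r)=O(r^{1-d})$ follows from Lemma~\ref{lem:length} if $d\ge2$, and $\Lambda(r)\le D_\Omega$ if $d=1$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:far}}
\begin{proof}
Divide $Q$ into $n=m^d$ equal cubes of side $r\asymp1/m$. Let $\psi_i$ be the function $\prod_{l=1}^d\sin(2\pi x_l)$, rescaled from $[0,1]^d$ to the $i$th cube and extended by zero. Define
\[
\sigma_i=\frac a4\,\psi_i\,\Leb,\qquad\sigma^s=\sum_is_i\sigma_i,\qquad f_s=\frac r{2\pi}\sum_is_i\psi_i .
\]
Then $|\sigma^s|\le\mu^*/4$. The function $f_s$ is $1$-Lipschitz, with $\|f_s\|_\infty\le C/m$ and $\langle f_s,\sigma^s\rangle=c/m$. Each $\sigma_i$ has mass zero, with $\|\sigma_i\|_1\le Cm^{-d}$ and $\|\sigma_i\|_{\KR}\le Cm^{-d-1}$. By Lemma~\ref{lem:signs},
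\begin{equation}\label{eq:small}
\E\langle J(\mu+\sigma^s,\cdot),\sigma^s\rangle\le Cm^{-(d+1)}\qquad\text{for every }\mu\in\cP(\Omega)\text{ with }\mu\ge\tfrac12\mu^* .
\end{equation}

\emph{Potential costs.}
Monotonicity gives
\[
\langle J(\mu,\cdot),\nu-\mu\rangle\le\Phi(\nu)-\Phi(\mu)\le\langle J(\nu,\cdot),\nu-\mu\rangle .
\]
In particular, $\mu^*$ minimizes $\Phi$. Use \eqref{eq:small} to choose $s$ such that $\mu_0=\mu^*+\sigma^s$ satisfies $\langle J(\mu_0,\cdot),\sigma^s\rangle\le Cm^{-(d+1)}$. For every $\eta$,
\[
\langle J(\eta,\cdot),\mu_0-\eta\rangle\le\Phi(\mu_0)-\Phi(\eta)\le\Phi(\mu_0)-\Phi(\mu^*)\le\langle J(\mu_0,\cdot),\sigma^s\rangle .
\]
This proves the first case, with $f=f_s$.

\emph{Costs that are Lipschitz in the state.}
We let half of the population adjust to the average effect of the oscillation. The cost
\[
\bar J(\nu,x)=\E\,J\bigl(\tfrac12(\mu^*+\nu)+\sigma^s,x\bigr)
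\]
satisfies Assumptions~\ref{ass:lip} and~\ref{ass:mono}, so it has an MFE $\nu$. Set
\[
\mu^s=\tfrac12(\mu^*+\nu)+\sigma^s\ge\tfrac14\mu^*,\qquad b=\min\bar J(\nu,\cdot),\qquad u=\bar J(\nu,\cdot)-b .
\]
Then $\langle u,\nu\rangle=0$. Since $\mu^*$ satisfies the exact MVI for $J$,
\[
0\le\E\langle J(\mu^s,\cdot),\mu^s-\mu^*\rangle=\E\langle J(\mu^s,\cdot),\sigma^s\rangle-\tfrac12\langle u,\mu^*\rangle .
\]
Combining this with \eqref{eq:small} gives
\begin{equation}\label{eq:mean}
\E\langle J(\mu^s,\cdot),\mu^s\rangle=b+\tfrac12\langle u,\mu^*\rangle+\E\langle J(\mu^s,\cdot),\sigma^s\rangle\le b+Cm^{-(d+1)} .
\end{equation}

Changing one sign changes $J(\mu^s,x)$ by at most $Cm^{-d-1}$. By the bounded differences inequality \cite[Theorem~6.2]{BLM}, the centered variable $J(\mu^s,x)-\bar J(\nu,x)$ is subgaussian with variance factor $Cm^{-d-2}$. The set $\Omega$ has an $m^{-(d+2)/2}$-net whose size is polynomial in $m$. The subgaussian maximal inequality on this net, together with Assumption~\ref{ass:x}, gives
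\[
\E\|J(\mu^s,\cdot)-\bar J(\nu,\cdot)\|_\infty\le Cm^{-(d+2)/2}\sqrt{\log m}.
\]
By \eqref{eq:mean}, the nonnegative gap
\[
\Delta(s)=\langle J(\mu^s,\cdot),\mu^s\rangle-\min J(\mu^s,\cdot)
\]
therefore has mean at most $\varepsilon_0:=Cm^{-(d+2)/2}\sqrt{\log m}$.

By Markov's inequality, $\Delta(s)\le3\varepsilon_0$ with probability at least $2/3$. The quantity $\langle f_s,\nu-\mu^*\rangle$ is odd in $s$, so it is nonnegative with probability at least $1/2$. Choose $s$ with both properties. Then
\[
\langle f_s,\mu^s-\mu^*\rangle=\langle f_s,\sigma^s\rangle+\tfrac12\langle f_s,\nu-\mu^*\rangle\ge c/m ,
\]
and we take $\mu_0=\mu^s$ and $f=f_s$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:stay}}
\begin{proof}
Take $\eta=\mu_0$ in \eqref{eq:step}. By the $\varepsilon$-MVI, the left side is at least $-\lambda\varepsilon$. Summing gives, for $j\le K$,
\[
\KL(\mu_0\|\mu_j)+\frac12\sum_{k<j}\KL(\nu_k\|\mu_k)\le\lambda K\varepsilon .
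\]
Pinsker's inequality yields $\|\mu_j-\mu_0\|_1\le\sqrt{2\lambda K\varepsilon}$ for $j\le K$, and $\|\nu_k-\mu_k\|_1\le2\sqrt{\lambda K\varepsilon}$ for $k<K$. The claim follows from the triangle inequality and convexity of the norm.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
\begin{proof}
Take $\mu_0$, $f$, and $\varepsilon$ from Proposition~\ref{prop:far}. In both cases $\mu_0$ satisfies the $\varepsilon$-MVI. By \eqref{eq:far} and Lemma~\ref{lem:stay}, every $\zeta\in\mathcal H_K(\mu_0)$ obeys
\[
W_1(\zeta,\mu^*)\ge\langle f,\mu_0-\mu^*\rangle-\|f\|_\infty\|\zeta-\mu_0\|_1\ge\frac{c-C\sqrt{K\varepsilon}}m .
\]
In the two cases, choose respectively
\[
m=\bigl\lceil AK^{1/(d+1)}\bigr\rceil,\qquad m=\bigl\lceil A(K\sqrt{\log K})^{2/(d+2)}\bigr\rceil .
\]
As $A\to\infty$, we have $K\varepsilon\to0$ uniformly in $K\ge2$. For a sufficiently large fixed $A$, the lower bound is thus at least $c/(2m)$.
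\end{proof}

\subsection{Proof of Theorem~\ref{thm:skew}}

We use the sign-matrix form of Kashin's theorem \cite{Sch,LPRTV}. There are universal constants $c_0,C_0>0$ such that, whenever $M\ge C_0n$, some matrix $B\in\{\pm1\}^{M\times n}$ satisfies
\begin{equation}\label{eq:kashin}
\frac1M\sum_{l=1}^M|(Bv)_l|\ge c_0\|v\|_2\qquad\forall v\in\R^n .
\end{equation}

\begin{proof}
Call a function multilinear if it is affine in each coordinate. For $j\ge0$, let $(\phi_{j,i})_i$ be the nodal basis of the continuous functions on $\Omega$ that are multilinear on each dyadic cube of side $2^{-j}$. At each level, these functions are nonnegative and sum to one. Their combinations with coefficients in $[-1,1]$ are $C2^j$-Lipschitz.

\emph{Step 1: coordinates for $W_1$.}
Fix an integer $p\ge1$ and set $r=2^{-p}$. For $\nu\in\cP(\Omega)$, let $\sigma=\nu-\Leb$ and $v=(\langle\phi_{j,i},\sigma\rangle)_{j\le p,\,i}$. The vector $v$ has $n\le C2^{dp}$ entries.

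Let $f$ be $1$-Lipschitz with $f(0)=0$, and let $f_j$ be its nodal interpolant at level $j$, with $f_{-1}=0$. Then $\|f-f_j\|_\infty\le C2^{-j}$. Hence the coefficients of $f_j-f_{j-1}$ in the level-$j$ basis are at most $C2^{-j}$ in absolute value. Summing and using the Cauchy--Schwarz inequality with $d\ge2$, we obtain
\begin{equation}\label{eq:coordinates}
W_1(\nu,\Leb)\le Cr+C\sum_{j\le p}2^{-j}\sum_i|v_{j,i}|\le Cr+C\sqrt p\;r^{1-d/2}\|v\|_2 .
\end{equation}

\emph{Step 2: the kernel.}
Fix $q=q(d)\in\mathbb N$ such that $M:=2^{d(p+q)}\ge C_0n$ for all $p$, and choose $B$ as in \eqref{eq:kashin}. Define
\[
g_l=\frac r{p+1}\sum_{j\le p}\sum_iB_{l,(j,i)}\,\phi_{j,i},\qquad l=1,\dots,M .
\]
These functions are bounded by $r$ and are $C$-Lipschitz.

Let $\chi$ be the piecewise linear function with values $0,\frac12,-1,\frac12,0$ at $0,\frac14,\frac12,\frac34,1$. It is orthogonal to affine functions on $[0,1]$. Thus $\psi(x)=\prod_i\chi(x_i)$ is orthogonal to multilinear functions on $[0,1]^d$. Let $\psi_1,\dots,\psi_M$ be its rescaled copies on the dyadic cubes of side $2^{-p-q}$, extended by zero. Set
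\[
k_p(x,y)=\sum_{l=1}^M\bigl(\psi_l(x)g_l(y)-g_l(x)\psi_l(y)\bigr).
\]
The $\psi_l$ are bounded by one and $C/r$-Lipschitz, and their supports have disjoint interiors. Hence $\|k_p\|_\infty\le2r$, and $k_p$ is $C$-Lipschitz uniformly in $p$. Define the antisymmetric Lipschitz kernel
\[
k=\sum_{p\in\mathcal N}p^{-1/2}k_p,\qquad\mathcal N=\{(2d)^t:t=1,2,\dots\}.
\]
The associated cost has $M_J=0$ and $J(\Leb,\cdot)=0$. In particular, $\Leb$ is an MFE.

\emph{Step 3: an error bound.}
Suppose that $\nu\in\cP(\Omega)$ satisfies
\begin{equation}\label{eq:restricted}
\langle J(\eta,\cdot),\nu-\eta\rangle\le\delta\qquad\text{for all }\eta\in\cP(\Omega)\text{ with }\eta\le2\,\Leb .
\end{equation}
By antisymmetry, the left side equals $\langle J(\nu,\cdot),\Leb-\eta\rangle$. Fix $p\in\mathcal N$, and take $\eta=(1-\sum_l\theta_l\psi_l)\Leb$ with suitable signs $\theta_l$. This gives
\[
\sum_{l=1}^M\Bigl|\int J(\nu,x)\psi_l(x)\,dx\Bigr|\le\delta .
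\]

We now compute these integrals. On the cube supporting $\psi_l$, all the functions $g_{l'}$ are multilinear. So are the functions $k_{p'}(\cdot,y)$ for $p'<p$ in $\mathcal N$, because $p'+2\le p$. These terms contribute zero. The kernels with $p'>p$ have $p'\ge2dp$, so their total contribution, summed over $l$, is at most $Cr^{2d}$. The remaining term of the $l$th integral is $p^{-1/2}M^{-1}\|\psi\|_{L^2}^2\langle g_l,\sigma\rangle$. By \eqref{eq:kashin},
\[
p^{-3/2}\,r\,\|v\|_2\le C(\delta+r^{2d}).
\]
Substituting in \eqref{eq:coordinates} yields
\begin{equation}\label{eq:error}
W_1(\nu,\Leb)\le Cr+Cp^2r^{-d/2}(\delta+r^{2d}),\qquad r=2^{-p},\quad p\in\mathcal N .
\end{equation}

\emph{Step 4: conclusion.}
Every MFE satisfies \eqref{eq:restricted} with $\delta=0$. Letting $p\to\infty$ in \eqref{eq:error} proves uniqueness.

If $\mu_0\ge\Leb/4$ and $\eta\le2\,\Leb$, then $\KL(\eta\|\mu_0)\le\log8$. By \eqref{eq:sum} and monotonicity, $\bar\nu_K$ satisfies \eqref{eq:restricted} with $\delta=\log8/(\lambda K)$. For $p\in\mathcal N$, take the integer $K=2^{p(d+2)/2}$. Then \eqref{eq:error} gives
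\[
W_1(\bar\nu_K,\Leb)\le Cp^2r\le CK^{-2/(d+2)}\log^2K .\qedhere
\]
\end{proof}

\end{document}
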